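# The Price of Blind Corners in Anytime Plug-and-Play Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime plug-and-play controllers keep agents that cannot communicate apart by confining each plan to half of a fixed communication region. When walls block communication, this region shrinks to the size of an agent, and trips can take a factor of order $\sqrt r$ longer, where $r$ is the radio range in body diameters. We study how much of this loss is necessary for acceleration-limited agents with line-of-sight communication in a known static workspace. The quantity of interest is the travel time of an agent that meets no neighbors, relative to a trip limited only by its own sight and by a constant wall clearance. In every workspace of dimension two or three, a fixed right-of-way map preserves collision avoidance for any number of agents and slows every trip to or from a given depot by $O(\sqrt{\log r})$. A planar example shows that no time-invariant anytime scheme achieves a smaller order. A single map also serves all trips, with slowdown $O(\log^{3/2}r)$ in the plane and $O(\log^{5/2}r)$ in space.

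## I. Introduction

Robots in warehouses, tunnels and street canyons often learn of each other only when they share a line of sight. A controller that lets agents join and leave the network without approval must then be safe against whatever is hidden behind the next corner. This restricts an agent even when nobody is there.

Bodmer, Saccani, Zeilinger and Carron [1] obtain such *anytime plug-and-play* (PnP) operation with distributed model predictive control (MPC). Neighbors are separated by cells. All other pairs are separated by awareness sets, which are obtained by halving one convex communication set that travels with the agent. In open space, halving the stopping distance costs a constant factor in speed. Line of sight is named in [1] as something the communication set should reflect, and its design is left to the application. Among obstacles, however, the only admissible fixed set may be as small as an agent.

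Right of way is the natural remedy: at a blind crossing, one corridor stays fast and the other yields. The difficulty is that a single choice must suit many trips in an arbitrary workspace. This paper bounds how well the choice can be made.

*Contributions.* The results concern double integrators in a known static workspace. Travel times are those of an agent without neighbors. They are compared with a sight-limited reference that keeps five body diameters from the walls.

First, we extend the awareness sets of [1] to right-of-way maps, retaining safety and one exchange of plans per step (Theorem 1). For any given depot, we construct a map with slowdown $O(\sqrt{\log r})$ on all trips to and from it (Theorem 2).

Second, we construct a map that serves all trips at once, with slowdown $O(\log^{3/2}r)$ in the plane and $O(\log^{5/2}r)$ in space (Theorem 3). None of these bounds depends on the size or complexity of the workspace.

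Third, we give a planar workspace in which some trip to the depot is slowed by $\Omega(\sqrt{\log r})$ under every time-invariant anytime scheme (Theorem 4). This covers schemes with arbitrary terminal sets and unlimited coordination after contact. The planar depot problem is thus settled up to a constant factor. For all trips, a gap remains.

*Related works.* Other schemes with persistent safety under limited range also use a distance threshold [2], [3], as does the extension of [1] to connectivity maintenance [4]. Studt and Schildbach [3] impose a tail-containment constraint, which we also use. Line-of-sight communication is treated in [5], through margins around obstacles and emergency braking on contact. Occlusion-aware controllers [6], [7] guard against all modeled motions of hidden obstacles. Priority-based coordination [8] orders the robots that approach an intersection. To our knowledge, no earlier work bounds the worst-case travel time lost to occlusion over arbitrary workspaces.

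Several tools are borrowed. The halving argument for random ranks is that of least-element lists [9]. Giving priority to longer roads resembles the hierarchy in [10]. The covers in Lemma 3 come from ball growing [11] and from shortest-path separators [12], [13], the latter applied through a theorem of Davies [14]. The lower bound follows the yielding branch of a binary tree, like the light edges of [15], and uses inevitable collision states [16].

*Notation.* The open and closed balls of radius $a$ around $x$ are $\mathcal B_a(x)$ and $\bar{\mathcal B}_a(x)$, with $x$ omitted at the origin. We write $[p,q]$ for a segment and $\oplus$ for the Minkowski sum. Logarithms are to base two. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Problem Description

This section specifies the agents, their communication, and the measure of conservatism.

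### A. System setup

The free space is a closed set $\mathcal F\subseteq\mathbb R^d$, $d\in\{2,3\}$. Units are chosen so that the body diameter and the acceleration limit both equal one. Each agent obeys

$$\ddot p_i=u_i,\qquad \|u_i\|\le1,\qquad \mathcal B_{1/2}(p_i)\subseteq\mathcal F. \tag{1}$$

Collision avoidance means $\|p_i-p_j\|\ge1$ for $i\ne j$. All constraints hold in continuous time, so that agents cannot cross walls or each other between samples. Plans are updated with period $T_s\le1$.

### B. Communication

Let $r\ge16$. Agents at $p$ and $q$ are *neighbors*, written $p\sim q$, if

$$\|p-q\|\le r\quad\text{and}\quad[p,q]\subseteq\mathcal F .$$

### C. Problem formulation

An anytime scheme cannot make an agent's behavior depend on agents it does not hear. If the scheme is also time-invariant, any two states that it allows to lone agents can occur at the same instant. We take the resulting necessary condition as the definition.

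**Definition 1.** A set $\mathcal Z$ of states $(p,\dot p)$ is *pluggable* if, for any two states in $\mathcal Z$ whose positions are not neighbors, some admissible inputs keep two agents started from them collision-free. The travel time $T_{\mathcal Z}(s,g)$ is the infimum of the durations of solutions of (1) from $(s,0)$ to $(g,0)$ whose states all lie in $\mathcal Z$.

The reference is an agent that has the right of way everywhere. Let $\mathcal F_5=\{p:\bar{\mathcal B}_5(p)\subseteq\mathcal F\}$.

**Definition 2.** A *leg* is a segment in $\mathcal F_5$ of length $\ell\le r/2$, and its cost is $\lceil\sqrt\ell\,\rceil$. A *nudge* is a segment of length at most $2$ with both endpoints in $\mathcal F_5$, and its cost is $1$. For $s,g\in\mathcal F_5$, the *reference time* $\rho(s,g)$ is the least cost of a chain of legs and nudges from $s$ to $g$.

Thus $\rho$ is a metric with values in $\mathbb N\cup\{\infty\}$. It charges for a stop after every leg. The next result shows that curved trajectories gain at most a constant factor, as long as the agent sees its own path for half a braking time ahead.

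**Proposition 1.** *Let $p(\cdot)$ solve (1) from $(s,0)$ to $(g,0)$ in time $T$. Suppose that $[p(t),p(t')]$ lies in $\mathcal F_5$ and has length at most $r$ whenever $t\le t'\le t+\|\dot p(t)\|/2$. Then $\rho(s,g)\le7T+1$.*

See Appendix A for the proof.

**Problem 1.** Find a safe distributed controller whose lone-agent states form a pluggable set $\mathcal Z$ with small *slowdown* $T_{\mathcal Z}(s,g)/\rho(s,g)$. The slowdown is taken in the worst case over trips with $0<\rho(s,g)<\infty$, either all of them or those with one end at a given depot.

**Remark 1.** Place pillars of diameter one at the points of $12\mathbb Z^2$. In every direction there are admissible positions at distance $2$ that a pillar hides from each other. A fixed, convex, centrally symmetric communication set therefore lies in $\mathcal B_2$. The awareness set of [1] then limits the stopping distance to $1/2$ and the speed to $1$. A leg of length $r/2$ between two rows of pillars takes time at least $r/2$, so the slowdown is of order at least $\sqrt r$.

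## III. Anytime Plug-and-Play MPC with Right of Way

We keep the cells of [1] and change the awareness sets.

### A. Contract ingredients

**Definition 3.** A *right-of-way map* gives every $x\in\mathbb R^d$ a convex, possibly empty set $\mathcal K(x)\subseteq\mathcal F$ of diameter at most $r$. Its *awareness sets* are

$$\mathcal A(p)=\{q:\ p\in\mathcal K(x)\ \text{for all }x\in\mathcal B_{1/2}(q)\}.$$

Only agents located in $\mathcal K(x)$ may plan to cover $x$ with their bodies. In open space, $\mathcal K(x)=\bar{\mathcal B}_{r/2}(x)$ gives the half-range rule of [1].

**Proposition 2.** *If $p\not\sim p'$, $q\in\mathcal A(p)$ and $q'\in\mathcal A(p')$, then $\|q-q'\|\ge1$.*

See Appendix B for the proof.

### B. Local formulation and theoretical analysis

Fix a horizon $N$ with $NT_s\ge2\sqrt r+2$. A plan $p(\cdot)$ made at time $t$ is *admissible* if it solves (1) from the current state, is at rest from time $t+NT_s$ on, and satisfies

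$$p(\tau')\in\mathcal A(p(\tau))\qquad\text{for all }t\le\tau\le\tau'. \tag{2}$$

Condition (2) is the property that safety envelopes enforce in [1, Prop. 3].

At each sampling instant, neighbors exchange their stored plans $\hat p_j$. Agent $i$ then optimizes its own objective over the admissible plans that satisfy the Voronoi cell constraints

$$\Big\langle \frac{\hat p_j(\tau)-\hat p_i(\tau)}{\|\hat p_j(\tau)-\hat p_i(\tau)\|},\ p_i(\tau)-\frac{\hat p_i(\tau)+\hat p_j(\tau)}2\Big\rangle\le-\frac12 \tag{3}$$

for all current neighbors $j$ and all $\tau\ge t$. It stores the result and follows it for one period. Any feasible plan may be used in place of an optimal one.

**Theorem 1.** *Fix a right-of-way map. Suppose that each agent enters at a sampling instant with an admissible plan that is collision-free with the stored plans of its neighbors, if it has any. Agents may leave at any time. Then the local problems remain feasible and no collision occurs. Moreover, the set $\mathcal Z_{\mathcal K}$ of states from which an admissible plan exists is pluggable.*

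*Proof.* We use the shifting argument of [1]. Suppose that at time $t$ all stored plans are admissible and those of neighbors are collision-free. Then each stored plan satisfies (3), so every local problem is feasible. The new plans of neighbors are collision-free by adding their two constraints (3). Those of other pairs are collision-free by (2) with $\tau=t$ and Proposition 2. Tails of admissible plans are admissible, so the hypothesis holds again at $t+T_s$, whichever pairs are neighbors then. The last claim follows from (2) and Proposition 2 as well. ∎

### C. Maps built from legs

All maps below have the following form. Some points $x$ are *assigned* to a leg $e$ with $\operatorname{dist}(x,e)<1$, and for them $\mathcal K(x)=e\oplus\bar{\mathcal B}_4$. For any other point, $\mathcal K(x)=\bar{\mathcal B}_3(x)$ if this ball lies in $\mathcal F$, and $\mathcal K(x)=\emptyset$ if not. Since $r/2+8\le r$, this is a right-of-way map. Whatever the assignment,

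$$\bar{\mathcal B}_3(x)\subseteq\mathcal K(x)\qquad\text{if }\operatorname{dist}(x,\mathcal F_5)\le2. \tag{4}$$

Call a segment $S$ *clear* if every $x\in S\oplus\mathcal B_{1/2}$ lies in $\mathcal F$ and satisfies $S\subseteq\mathcal K(x)$. Let $D(y,z)$ be the least cost of a chain of clear segments from $y$ to $z$, where a segment of length $\ell$ costs $\lceil\sqrt\ell\,\rceil$.

Any motion within a clear segment satisfies (2). A lone agent can traverse it by accelerating uniformly for $\lceil\sqrt\ell/T_s\rceil$ periods and braking for as many. This takes at most $2\sqrt\ell+2$ time units and ends at a sampling instant. Hence

$$T_{\mathcal Z_{\mathcal K}}(y,z)\le4D(y,z), \tag{5}$$

and a sequence of feasible plans of the local problem achieves this bound.

**Lemma 1.** *For every assignment, the following hold.*

*(a) The endpoints of a nudge satisfy $D\le2$. Those of a leg of cost $b$ satisfy $D\le b^2$.*

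*(b) Let $S$ be a subsegment of a leg $e$, of length at most $\ell$, where $\ell\ge1$. If every point of $S\oplus\mathcal B_{1/2}$ is assigned to $e$ or to one of $m$ other legs, then the endpoints of $S$ satisfy $D\le2\sqrt{(2m+1)\ell}$.*

See Appendix C for the proof.

### D. Algorithm

The main design step merges many routes to one target. An agent that meets a route of higher rank leaves its own route and follows the other one.

A *route graph* has a vertex set $X\subseteq\mathcal F_5$ and two kinds of undirected edges. The first is a family of legs contained in $X$, closed under taking subsegments. The second is a family of pairs called *links*. Any two vertices at distance at most $2$, including equal ones, are linked. Edge weights lie in $\{1,\dots,w\}$.

**Algorithm 1** (offline merging of shortest paths $W_1,W_2,\dots$ to a vertex $o$).

1. On each leg of each path, of length $\ell$ say, mark $\lceil\ell\rceil+1$ equally spaced *stations*, including the endpoints. Legs of different paths count as different, and so do stations of different legs.
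2. Draw independent uniform numbers $U_i\in(0,1)$, one for each path.
3. A leg *outranks* another if its path has the smaller number, or if it comes later on the same path.
4. Declare a station *open* unless it is linked to a station whose leg outranks its own.

A *run* is a part of a leg between two stations on which all stations, including these two, are open. Every point within distance less than $1/2$ of a run lies in $\mathcal B_1(z)$ for one of its stations $z$.

**Lemma 2.** *Suppose that each path has weight at most $R$, and that $n\ge2$ bounds both the number of paths and the number of stations. With probability at least $1/2$, the output of Algorithm 1 has the following properties.*

*(a) Open stations on different legs are not linked.*

*(b) Every station, and the first vertex of every path, is joined to $o$ by a chain of runs and links. This chain can be charged to a list of edges of total weight at most $R+Cw\log n$. Each listed edge pays for at most two links and at most one run, and contains that run.*

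See Appendix D for the proof.

## IV. Travel-Time Guarantees

Fix a maximal set $V\subseteq\mathcal F_5$ with pairwise distances at least $1$. Every point of $\mathcal F_5$ is within distance $1$ of $V$. A ball of radius $a$ contains at most $(2a+1)^d$ points of $V$.

### A. Trips to and from a depot

**Theorem 2.** *For every $\mathcal F\subseteq\mathbb R^d$, $d\in\{2,3\}$, and every $o\in\mathcal F_5$, there is a right-of-way map such that, for all $s\in\mathcal F_5$,*

$$\max\{T_{\mathcal Z_{\mathcal K}}(s,o),\,T_{\mathcal Z_{\mathcal K}}(o,s)\}\le C\sqrt{\log r}\;\rho(s,o).$$

*Proof.* Shorter legs make a route slower but make each merge cheaper. We balance the two effects at each distance from the depot.

*Layers.* For $j\ge1$ let $V_j=\{v\in V:\rho(v,o)\le2^j\}$. A chain of cost $b$ has length at most $2b^2$, so $|V_j|\le2^{Cj}$. Put

$$w_j=\lceil2^j/\sqrt j\,\rceil\ \text{ if }j\le\log r,\qquad w_j=\lceil\sqrt r\,\rceil\ \text{ if }j>\log r .$$

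Let $G_j$ be the route graph on $\mathcal F_5$ whose links are the nudges and whose legs are those of cost at most $w_j$. Weights are costs.

If $j\le\log r$, a leg of cost $b\in(w_j,2^j]$ splits into at most $2b^2/w_j^2$ legs of $G_j$. Their total weight is at most $2b^2/w_j\le2b\sqrt j$. So every point of $V_j$ is within $R_j=2^{j+1}\sqrt j$ of $o$ in $G_j$. If $j>\log r$, all legs belong to $G_j$ and we take $R_j=2^j$.

Layer $j$ consists of one shortest path in $G_j$ from each point of $V_j$ to $o$. Each path has at most $2R_j^2$ stations, so Lemma 2 applies with $n\le2^{Cj}$. Fix an outcome with properties (a) and (b). Its lists have weight at most

$$R_j+Cw_jj\le C2^j\sqrt{\log r}. \tag{6}$$

For $j>\log r$ this uses $w_j\le2^{j/2+1}$.

*The map.* Retain an open station of layer $j$ if it is farther than $2$ from all stations of layers $1,\dots,j-1$. For each retained station $z$, assign $\mathcal B_1(z)$ to the leg of $z$. Retained stations on different legs are more than $2$ apart, so the assignment is consistent. A run whose stations are all retained is clear.

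*Travel times.* Let $D_j$ be the largest value of $D(z,o)$ over the stations and first vertices of layers $1,\dots,j$, and let $D_0=0$. From such a point of layer $j$, follow the chain of Lemma 2(b). If a run contains a station that is not retained, leave the chain at the first such station. At most one nudge reaches that station from the preceding one, and one more reaches a station of an earlier layer.

Up to that point, a listed edge of weight $b$ contributes at most $b+4\le5b$ to $D$, by Lemma 1(a). Thus (6) gives

$$D_j\le D_{j-1}+4+C2^j\sqrt{\log r},$$

and so $D_j\le C2^j\sqrt{\log r}$.

Finally, if $0<\rho(s,o)<\infty$, one nudge leads from $s$ to a point of some $V_j$ with $2^j\le4\rho(s,o)$. The theorem follows from (5) and the symmetry of $D$. ∎

### B. All trips

For general trips, we group nearby legs into clusters and give each cluster its own target.

A *$(\chi,\kappa)$-cover* of a graph consists of $\chi$ families of vertex sets, called clusters, such that every vertex is in some cluster. Each cluster must induce a connected subgraph of radius at most $\kappa$. Two clusters of the same family must be disjoint and have no edge between them. A *string graph* is an intersection graph of path-connected subsets of the plane.

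**Lemma 3.** *Every graph on $n$ vertices has a $(\chi,\kappa)$-cover with $\chi,\kappa\le C\log(n+1)$. Every string graph on $n$ vertices has one with $\chi\le C\log(n+1)$ and $\kappa\le C$.*

See Appendix E for the proof.

**Theorem 3.** *For every $\mathcal F\subseteq\mathbb R^d$ there is a right-of-way map such that, for all $s,g\in\mathcal F_5$,*

$$T_{\mathcal Z_{\mathcal K}}(s,g)\le\begin{cases}C(\log r)^{3/2}\rho(s,g),&d=2,\\ C(\log r)^{5/2}\rho(s,g),&d=3.\end{cases}$$

*Proof.* Let $h=\lceil\log r\rceil$. Put $\beta=1$ if $d=2$ and $\beta=h$ if $d=3$. For an absolute constant $M\ge1$ fixed below, define

$$\delta_j=\frac{2^j}{Mh},\qquad \lambda_j=\frac{4^j\beta}{h}.$$

The *scales* are the integers $j\le h$ with $\delta_j\ge6$. For these, $\lambda_j\ge1$.

*Demands.* A demand of scale $j$ is a pair $(v,v')\in V^2$ such that some leg of cost at most $2^j$ has one endpoint within distance $1$ of $v$ and the other within distance $1$ of $v'$. Fix one such leg. The *trace* of the demand is this leg together with $v$ and $v'$. Its *region* is the union of all chains of legs and nudges of cost at most $\delta_j$ that start on the trace. Regions are path-connected.

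If two regions are disjoint, their traces are at $\rho$-distance greater than $\delta_j$. If they share a point $x$, then each of the two chains through $x$ contains a point of $\mathcal F_5$ that is within distance $1$ of $x$ and within $\rho$-distance $\delta_j$ of its trace. The traces are then at $\rho$-distance at most $2\delta_j+1\le3\delta_j$.

*Clusters.* Partition $\mathbb R^d$ into cubes of side $r$, and file $(v,v')$ under the cube containing $v$. A cube has at most $r^C$ demands of each scale. By Lemma 3, the intersection graph of their regions has a $(Ch,C\beta)$-cover.

For each cluster, form a route graph with unit weights on the union of its traces. Its legs are the subsegments of length at most $\lambda_j$ of the fixed legs. Its links are the pairs with $\rho\le3\delta_j$. Two points of one trace are at most $h/\beta+2$ edges apart, and the traces of adjacent demands are joined by a link. Hence all vertices are within $Ch$ edges of one vertex $o$.

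Apply Lemma 2 to shortest paths to $o$ from both points of every demand in the cluster. There are at most $r^C$ paths and stations. The resulting chains therefore have at most $C_1h$ runs and at most $C_1h$ links, where $C_1\ge1$ does not depend on $M$. Set $M=24C_1$.

*The map.* A *system* consists of the open stations belonging to one scale, one cube and one family. In a system of scale $j$,

$$\rho(z,z')>\delta_j\quad\text{for open stations }z,z'\text{ on different legs}. \tag{7}$$

Within a cluster this follows from Lemma 2(a). Between clusters it holds because their regions are disjoint.

Order the systems so that larger scales come first. Each point $x$ lies in $\mathcal B_1(z)$ for only finitely many open stations $z$. If there are any, assign $x$ to the leg of one from the earliest system. By (7), that leg is unique.

*Cost of a run.* Let $S$ be a run of scale $j$. Every point of $S\oplus\mathcal B_{1/2}$ is assigned, either to the leg of $S$ or to a leg of an earlier system. Consider one such system, of scale $i\ge j$. Each of its legs that occurs has an open station $z$ within distance $3/2$ of a point $y\in S$. For two such legs, (7) gives

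$$\delta_i<\rho(z,z')\le3+\sqrt{\|y-y'\|},$$

so $\|y-y'\|>\delta_i^2/4$. The number of legs contributed by this system is thus at most

$$1+4\lambda_j/\delta_i^2=1+4M^2\beta h\,4^{j-i}.$$

Stations lie within distance $r$ of their cube, so at most $Ch$ systems of each scale contribute. Summing over at most $h$ scales gives $m\le C\beta h^2$ legs. By Lemma 1(b), the endpoints of $S$ satisfy

$$D\le C\sqrt{\beta h^2\lambda_j}=C\beta\sqrt h\,2^j. \tag{8}$$

*Induction.* We show that $D(y,z)\le\Gamma\rho(y,z)$, with $\Gamma=C_2\beta h^{3/2}$ and $C_2$ large, by induction on $b=\rho(y,z)$. The case $b=0$ is trivial. If a cheapest chain has several edges, apply the hypothesis to each. A single nudge is covered by Lemma 1(a).

It remains to treat a single leg of cost $b$. Choose $j$ with $2^{j-1}<b\le2^j$, so that $j\le h$. If $\delta_j<6$, Lemma 1(a) gives $D\le b^2\le6Mhb\le\Gamma b$.

Otherwise, nudges join $y$ and $z$ to the two points of a demand of scale $j$. Connect both points to the target of a cluster containing that demand. This uses at most $2C_1h$ runs and at most $2C_1h$ links. The reference times of the links sum to at most

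$$2C_1h\cdot3\delta_j=2^j/4<b/2,$$

so the induction hypothesis applies to each link. Together with (8), this yields

$$D(y,z)\le4+C\beta h^{3/2}b+\Gamma b/2\le\Gamma b$$

for a large enough absolute constant $C_2$. Now apply (5). ∎

## V. A Matching Lower Bound for Depot Traffic

The next result assumes only Definition 1. It does not require cells, awareness sets or backup plans that stop.

**Theorem 4.** *For every $r\ge2^{48}$ there are a bounded polygonal set $\mathcal F\subset\mathbb R^2$ and a point $o\in\mathcal F_5$ with the following property. For every pluggable set $\mathcal Z$, some $s\in\mathcal F_5$ with $0<\rho(s,o)<\infty$ satisfies*

$$T_{\mathcal Z}(s,o)\ge c\sqrt{\log r}\;\rho(s,o).$$

*Proof.* The workspace consists of $2^k$ straight corridors whose bundles cross in the pattern of a binary tree. At each node, only one of the two bundles can carry fast traffic.

*The lines.* Let $k=\lfloor(\log r)/16\rfloor\ge3$, and put

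$$\Lambda=2^{14k},\qquad\theta=8^{-k},\qquad E=2^{k+5}.$$

These numbers satisfy

$$\frac{4E}\theta<\frac{\sqrt\Lambda}2,\qquad \sqrt{k\Lambda}+\frac{4E}\theta<\theta^2\Lambda<\frac\Lambda4,\qquad 12<2E<\frac{\theta\Lambda}4. \tag{9}$$

Write points as $(x,y)$. For each word $\sigma\in\{0,1\}^k$ consider the line $y=f_\sigma(x)$, where

$$f_\sigma(x)=\theta\sum_{m=1}^k\sigma_m8^{m-1}(x-m\Lambda).$$

All slopes lie in $[0,1/7)$. Distances to these lines are measured vertically.

Say that $\sigma$ and $\pi$ *split at $m$* if $m$ is the largest index at which they differ. In that case $f_\sigma-f_\pi=\pm\theta(ax-b\Lambda)$ for integers $a,b$ with

$$\tfrac67\,8^{m-1}\le a\le8^k,\qquad|b-ma|\le8^{m-1}\sum_{i\ge1}i8^{-i}=\tfrac8{49}\,8^{m-1}.$$

The two lines cross at the abscissa $\Lambda b/a$. Three facts follow.

- **(L1)** The slopes of distinct lines differ by at least $\theta$.
- **(L2)** Any two crossing abscissae are equal or at least $\theta^2\Lambda$ apart.
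- **(L3)** Lines that split at $m$ cross at an abscissa within $\Lambda/4$ of $m\Lambda$. They are at least $\theta\Lambda/4$ apart wherever $|x-m\Lambda|\ge\Lambda/2$.

We also need a fact about segments.

- **(L4)** If every point of a segment is within $7$ of some line, then one line is within $E-1$ of the whole segment.

To see this, parametrize the segment by $[0,1]$. One of the $2^k$ affine functions $y-f_\sigma(x)$ has absolute value at most $7$ on an interval of length at least $2^{-k}$. On all of $[0,1]$ its absolute value is then at most $7+14\cdot2^k\le E-1$.

*The workspace.* Let $\mathcal F$ be the union of the corridors

$$\{(x,y):-6\le x\le(k+1)\Lambda,\ |y-f_\sigma(x)|\le6\}$$

and the hall $[(k+1)\Lambda,(k+3)\Lambda]\times[-(k+3)\Lambda,(k+3)\Lambda]$. Put $o=((k+2)\Lambda,0)$ and $s_\sigma=(0,f_\sigma(0))$.

From $s_\sigma$, follow line $\sigma$ to the abscissa of $o$ and then move vertically. Both segments lie in $\mathcal F_5$ and have length at most $2(k+2)\Lambda\le r/2$. Hence

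$$\rho(s_\sigma,o)\le C\sqrt{k\Lambda}. \tag{10}$$

A *$\sigma$-trip* is a solution of (1) from $(s_\sigma,0)$ to $(o,0)$ with states in $\mathcal Z$. For $1\le m\le k+1$, let $t_m$ be the first time at which $x=(m-\frac12)\Lambda$. For $m\le k$, call the trip *fast at $m$* if $\dot x(t_m)\ge2\sqrt\Lambda$.

*A fast trip follows one line.* Let a $\sigma$-trip be fast at $m$. While $\dot x>0$, the quantity $\dot x^2$ changes by at most twice the change in $x$. Apply this forward from $t_m$, and also from the last earlier time at which $\dot x=0$. This gives

$$\sqrt\Lambda\le\dot x\le2\sqrt{k\Lambda}\qquad\text{on }[t_m,t_{m+1}]. \tag{11}$$

In particular, $t_{m+1}-t_m\ge1$.

On any subinterval of duration one, the trajectory stays within Euclidean distance $1/8$ of the uniform motion along its chord. By (L4), it stays within $E$ of a single line on that subinterval. If two such subintervals overlap for at least half a time unit, their lines are within $2E$ of each other over an $x$-range of at least $\sqrt\Lambda/2$. Their slopes then differ by at most $8E/\sqrt\Lambda<\theta$, so the lines coincide by (L1). Hence one line $\sigma'$ is within $E$ of the trip throughout $[t_m,t_{m+1}]$.

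By (L3), corridors whose words differ at an index $m$ or higher are disjoint in the half-plane $x\le(m-\frac12)\Lambda$. At time $t_m$ the trip is therefore in a corridor whose word agrees with $\sigma$ at the indices $m,\dots,k$. At that abscissa, distinct lines are more than $2E\ge E+6$ apart. So this word is $\sigma'$.

*Two bundles cannot both be fast.* Suppose that $\sigma$ and $\pi$ split at $m$, and that a $\sigma$-trip and a $\pi$-trip are both fast at $m$. They follow lines $\sigma'$ and $\pi'$ that also split at $m$. Between the abscissae $(m\pm\frac12)\Lambda$, both paths are graphs over $x$. By (L3) and (9), they exchange their vertical order, so they have a common point $z$. By (L1), $x(z)$ is within $2E/\theta$ of the abscissa $\xi$ at which $\sigma'$ and $\pi'$ cross.

Let $p$ and $q$ be the positions of the two trips half a time unit before each reaches $z$. By (L3), (9) and (11), these instants lie in the respective intervals $[t_m,t_{m+1}]$. Thus

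$$x(z)-x(p),\ \ x(z)-x(q)\ \in\ [\sqrt\Lambda/2,\ \sqrt{k\Lambda}\,].$$

We claim that $p\not\sim q$. Otherwise $[p,q]$ lies in the union of the corridors, and (L4) gives a line $\omega$ within $E$ of both points. If $\omega\ne\sigma'$, these two lines cross at an abscissa $\xi'$ within $2E/\theta$ of $x(p)$. Then (9) gives $0<\xi-\xi'<\theta^2\Lambda$, contrary to (L2). So $\omega=\sigma'$. The same argument at $q$ gives $\omega=\pi'$, which is impossible.

Now start two agents from the states that the trips have at $p$ and $q$. Both states are in $\mathcal Z$, and the agents are not neighbors. Two admissible inputs differ by at most $2$ in norm. After half a time unit, each agent is therefore within $1/4$ of $z$, whatever inputs are applied. The agents collide, which contradicts Definition 1.

*The slow trip.* Choose $\sigma_k,\sigma_{k-1},\dots,\sigma_1$ in this order. Given the letters above $m$, the preceding step shows that some value of $\sigma_m$ has the following property: no trip whose word ends in $(\sigma_m,\dots,\sigma_k)$ is fast at $m$. Select that value.

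For the resulting word, no $\sigma$-trip is fast at any $m$. With $\Delta=t_{m+1}-t_m$, this gives $\Lambda\le2\sqrt\Lambda\,\Delta+\Delta^2/2$, and so $\Delta\ge0.4\sqrt\Lambda$. Hence $T_{\mathcal Z}(s_\sigma,o)\ge0.4\,k\sqrt\Lambda$, which also holds if no $\sigma$-trip exists. Comparison with (10) proves the theorem. ∎

**Remark 2.** Each single trip from $s_\sigma$ to $o$ can be made in time $C\sqrt{k\Lambda}$. It suffices to assign the surroundings of its two legs to them and apply Lemma 1(b) with $m=1$. The loss in Theorem 4 arises because one scheme has to serve all starting points.

## VI. Discussion and Limitations

Table I collects the bounds.

**Table I.** Worst-case slowdown under line-of-sight communication.

| Scheme | Trips | Plane | Space |
|---|---|---|---|
| Fixed awareness set of [1] | one depot | $\Omega(\sqrt r)$ | not considered |
| Right-of-way map | one depot | $O(\sqrt{\log r})$ | $O(\sqrt{\log r})$ |
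| Right-of-way map | all | $O(\log^{3/2}r)$ | $O(\log^{5/2}r)$ |
| Any pluggable set | one depot or all | $\Omega(\sqrt{\log r})$ | open |

For planar depot traffic, the architecture of [1] reaches the optimal order once its awareness sets encode right of way and its envelopes are replaced by (2). Iterative negotiation, richer terminal sets and evasive maneuvers cannot improve that order in a time-invariant scheme.

The results have several limits. Safety holds for any number of agents, but the travel times concern an agent without neighbors and say nothing about congestion or deadlock. The reference keeps five body diameters of clearance, so narrower passages are not compared. Schemes that separate non-neighbors by a shared clock, such as traffic lights, fall outside Definition 1.

The constants are not optimized, and Theorem 4 is an asymptotic obstruction. We prove that the maps exist but do not analyze the cost of computing them. Constraint (2) is nonconvex in general, although the stated times are achieved with straight rest-to-rest plans.

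## VII. Conclusion

Under line-of-sight communication, a fixed awareness set can slow a lone agent by a factor of order $\sqrt r$. Right-of-way maps reduce this to a polylogarithmic factor in every known static workspace, relative to a sight-limited reference with constant clearance. For planar depot traffic and time-invariant schemes, the optimal factor is $\Theta(\sqrt{\log r})$. Whether the same order can be achieved for all trips at once remains open.

## Appendix

### A. Proof of Proposition 1

Divide $[0,T]$ into consecutive intervals. Let $v$ be the speed at the start $t$ of the current interval.

If $v\le1$, take the duration $\Delta=\min\{1,T-t\}$. The displacement is at most $3/2$ and both endpoints lie in $\mathcal F_5$, so one nudge suffices.

If $v>1$, take $\Delta=v/2$. Then $t+\Delta\le T$, because the agent ends at rest. The chord lies in $\mathcal F_5$ and has length at most $\min\{r,5\Delta^2/2\}$. Its two halves are legs of total cost at most $\sqrt5\,\Delta+2\le7\Delta$.

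Every interval thus costs at most $7\Delta$, except possibly the last, which then costs at most $1$. ∎

### B. Proof of Proposition 2

If $\|q-q'\|<1$, the midpoint $x$ of $q$ and $q'$ lies in $\mathcal B_{1/2}(q)\cap\mathcal B_{1/2}(q')$. Then $p,p'\in\mathcal K(x)$. This set is convex, lies in $\mathcal F$ and has diameter at most $r$, so $p\sim p'$. ∎

### C. Proof of Lemma 1

(a) A point $x$ within $1/2$ of a nudge is within $3/2$ of $\mathcal F_5$ and within $5/2$ of every point of the nudge. By (4), the nudge is clear, and $\lceil\sqrt2\,\rceil=2$. A leg of length $\ell$ splits into $\lceil\ell\rceil$ nudges of length at most one. Hence $D\le\lceil\ell\rceil\le b^2$.

(b) For each of the other legs $e'$, the set

$$I(e')=\{y\in S:\operatorname{dist}(y,e')\le2\}$$

is a closed interval or is empty, by convexity. The endpoints of these intervals cut $S$ into at most $2m+1$ pieces.

Let $S'$ be a piece and let $x\in S'\oplus\mathcal B_{1/2}$. If $x$ is assigned to $e$, then $S'\subseteq\mathcal K(x)$. If $x$ is assigned to $e'$, some point of $S'$ is at distance less than $3/2$ from $e'$. Then $I(e')$ meets the relative interior of $S'$, and so $S'\subseteq I(e')\subseteq\mathcal K(x)$. Every piece is therefore clear.

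The Cauchy–Schwarz inequality gives $D\le(2m+1)+\sqrt{(2m+1)\ell}$, which suffices if $2m+1\le\ell$. Otherwise use $D\le\lceil\ell\rceil\le2\ell$. ∎

### D. Proof of Lemma 2

Almost surely the numbers $U_i$ are distinct. Then one of any two legs outranks the other, which gives (a).

For (b), let a walker advance along its current path. At each station it examines, in order of index, the other paths that have a station linked to this one. As soon as it finds a path with a smaller number, it moves to a fixed linked station of that path. Call this a *change*. If there is no such path but a later leg of its own path has a linked station, it moves there. Otherwise the station is open, and the walker continues along its path.

Between changes the walker only moves forward, and each change lowers its number. It therefore reaches $o$. On each leg that it visits, it traverses at most one run, at most one link to the next station, and at most one link to another leg. An edge of the path that is itself a link is simply crossed. We take the visited edges as the list.

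*Number of changes.* Reveal the number of the starting path, and reveal each other number when its path is first examined. At any stage, all revealed numbers are at least the current one. A change can thus lead only to a path examined for the first time. Given that it does, the new number is uniformly distributed below the current one.

Let $Y_t$ be the number after the $t$-th change, with $Y_t=0$ if there are fewer changes. Then $\mathbb E Y_{t+1}\le\mathbb EY_t/2$, so $\mathbb EY_t\le2^{-t}$. Take $t=\lceil2\log n\rceil+4$. By Markov's inequality and a union bound, the probability that $Y_t\ge1/(4n)$ for some starting station is at most $4n^22^{-t}\le1/4$. The probability that some $U_i$ is below $1/(4n)$ is also at most $1/4$.

With probability at least $1/2$, every walker started at a station therefore makes fewer than $t$ changes. A walker started at a first vertex reaches a station or $o$ without a change, so it is covered too.

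*Weight of the list.* Let $\varphi$ be the graph distance to $o$. Consider a stay on one path, from a point $y$ to a point $z$. The visited edges are distinct edges of a shortest path. Let $y^-$ be the start of the first and $z^+$ the end of the last. Their total weight is at most

$$\varphi(y^-)-\varphi(z^+)\le\varphi(y)-\varphi(z)+2w,$$

because subsegments of legs are edges of weight at most $w$. A change raises $\varphi$ by at most $w$, and initially $\varphi\le R+w$. Summing over at most $t$ stays bounds the weight by $R+w+3wt$. ∎

### E. Proof of Lemma 3

*General graphs.* This is the ball-growing argument of [11]. Start with the subgraph induced by the uncovered vertices. Pick a vertex, and take the least $i$ for which its ball of radius $i+1$ is at most twice as large as its ball of radius $i$. Then $i\le\log n$. Make the smaller ball a cluster, delete the larger one, and continue in what remains. This produces one family that covers at least half of the uncovered vertices. At most $1+\log n$ families are needed.

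*String graphs.* We use two known results.

1. There is an absolute integer $c_0$ such that every finite string graph $H$ admits a planar graph $P$ on the same vertex set with $d_H/c_0\le d_P\le c_0d_H$, where $d_H$ and $d_P$ are the graph distances [14, Thm. 1.1].
2. Every connected planar graph on $n$ vertices has two shortest paths whose removal leaves components with at most $2n/3$ vertices each. This is the fundamental-cycle separator of [12] for a breadth-first tree; see also [13].

Components can share families, so let $H$ be connected. Take $P$ and the two paths. Let $Y$ be the set of vertices within $P$-distance $c_0$ of the paths. The $H$-balls of radius $c_0^2$ around the path vertices cover $Y$, and each induces a subgraph of radius at most $c_0^2$.

If two centers are more than $c_0(2c_0^2+1)$ apart along the same path, their $H$-distance exceeds $2c_0^2+1$. Their balls are then disjoint and nonadjacent. Grouping the centers of each path by their index modulo $c_0(2c_0^2+1)+1$ therefore covers $Y$ with a constant number of families.

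The ends of an edge of $H-Y$ are joined in $P$ by a path of length at most $c_0$, and this path avoids both separator paths. Each component of $H-Y$ thus has at most $2n/3$ vertices. These components are string graphs and are mutually nonadjacent. Recurse in all of them, using a common set of new families. The recursion has depth at most $C\log(n+1)$. ∎
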